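# The Optimal Cost of Warm Starts for Iterative Gaussian Processes with Affine Hyperparameters

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Training a Gaussian process with iterative methods means solving many linear systems whose matrix changes with the hyperparameters. Lin et al. (2024a,b) observed that these solves take up most of the training time. By fixing the probe vectors and starting each solve at the previous solution, they obtained large speed-ups. Their analysis explains why consecutive solutions are close, but leaves open how much work can be shared along a trajectory.

There are two main ways to share more. One can predict the next solution from several earlier ones, by projection (Fischer, 1998; Guido et al., 2023), extrapolation (Austin et al., 2020) or Gaussian process regression (Hegde and Cockayne, 2025). One can also recycle Krylov subspaces (de Roos and Hennig, 2017; Soodhalter et al., 2020). The corresponding lower bounds concern a single system. With condition number $\kappa$ and tolerance $\epsilon$, it requires $\Omega(\sqrt\kappa\log(1/\epsilon))$ matrix-vector products, even with randomisation (Dereziński et al., 2026; Shamir, 2026; see also Braverman et al., 2020). We are not aware of a larger lower bound for a smooth family of matrices with a fixed right-hand side.

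In this work, we determine the worst-case number of products for kernel matrices that depend affinely on $d$ hyperparameters, such as signal variances, noise variances and kernel weights. For small tolerances, it is the cost of conjugate gradients per unit of log-accuracy, multiplied by an explicit *information gain* of the trajectory (Theorems 1 and 2). The upper and lower bounds agree on every trajectory, including the leading constant, up to replacing $\epsilon$ by $\epsilon^{1\pm o(1)}$. The lower bound holds for all randomised matrix-vector solvers, even on random probe vectors.

Two consequences follow as $\epsilon\to0$ with $d$ fixed. On short trajectories, the guarantee of the previous-solution warm start is optimal exactly when the visited hyperparameters are affinely independent (Corollary 3). On long trajectories, the total cost per right-hand side saturates at order $\sqrt\kappa\log^{d+1}(1/\epsilon)$, and we find the exact constant for $d=1$ (Corollary 4). Non-affine hyperparameters, such as Matérn length scales, are not covered.

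## 2 Gaussian Process Regression and Sequences of Linear Systems

Let $\mathbf H_\theta$ be the $n\times n$ kernel matrix plus the noise covariance. To estimate the gradient of the marginal likelihood, one applies $\mathbf H_\theta^{-1}$ to the targets and to several probe vectors. Following Lin et al. (2024a), we keep these right-hand sides $b_1,\dots,b_s$ fixed. An optimiser that visits $\theta_1,\dots,\theta_T$ then needs
$$v_{j,t}=\mathbf H_{\theta_t}^{-1}b_j,\qquad j\le s,\quad t\le T.$$

### 2.1 A Cost Model for Iterative Gaussian Processes

**Kernel Matrices.** Let $\Theta\subset\mathbb R^d$ be convex and compact, with the origin in its interior, and let $1<R\le\kappa$. A family of symmetric matrices is *admissible* if $\theta\mapsto\mathbf H_\theta$ is affine and
$$\mathbf I\preceq\mathbf H_\theta\preceq\kappa\mathbf I,\qquad \mathbf H_\theta\preceq R\,\mathbf H_{\theta'}\qquad\text{for all }\theta,\theta'\in\Theta. \tag{1}$$
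Thus $R$ limits the relative change of the matrix, and $R=\kappa$ imposes no further restriction. Each $\mathbf H_\theta$ is a kernel matrix plus unit noise. If $\Theta$ is a simplex, the kernel is a mixture of $d+1$ fixed kernels, whose matrices need not commute.

**Linear System Solver.** The solver knows $\Theta,R,\kappa,\epsilon$ and the right-hand sides. It works in exact arithmetic and accesses the family through products $q\mapsto\mathbf H_\theta q$, choosing $q\in\mathbb R^n$ and $\theta\in\Theta$ adaptively. Only products are counted. This includes block methods, deflation, recycling and preconditioners learned from products.

**Tolerance.** Write $\|x\|_{\mathbf M}^2=x^{\mathsf T}\mathbf Mx$ and $\|x\|_\theta=\|x\|_{\mathbf H_\theta}$. The solver *succeeds* if its outputs satisfy
$$\|u_{j,t}-v_{j,t}\|_{\theta_t}\le\epsilon\|v_{j,t}\|_{\theta_t}\qquad\text{for all }j,t.$$
In this norm, $k$ iterations of conjugate gradients (CG) use at most $k+1$ products and multiply the error by at most $2\rho^k$, where
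$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\qquad \frac1{\log(1/\rho)}\sim\frac{\sqrt\kappa}2\quad\text{as }\kappa\to\infty .$$

## 3 Optimal Warm Starts

The cost of a trajectory turns out to be determined by systems of size $1\times1$. Up to scale, these are the scalars $1+a^{\mathsf T}\theta$ with $a$ in
$$\mathcal A=\{a\in\mathbb R^d:\ 1+a^{\mathsf T}\theta\le R(1+a^{\mathsf T}\theta')\ \text{ for all }\theta,\theta'\in\Theta\}.$$
This set is convex and compact, with the origin in its interior. The scalar solutions $\phi_\theta(a)=1/(1+a^{\mathsf T}\theta)$ lie in $[1/R,R]$. They define a kernel on the hyperparameters,
$$g(\theta,\theta')=\mathbb E_{a\sim\mathcal U(\mathcal A)}\big[\phi_\theta(a)\phi_{\theta'}(a)\big].$$
Let $\mathbf G$ be its Gram matrix on the trajectory, with principal submatrices $\mathbf G_S$, and define
$$\Gamma(\tau)=\max_{S\subseteq\{1,\dots,T\}}\ \tfrac12\log\det(\mathbf G_S/\tau^2),$$
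where the empty set contributes zero. Expanding in principal minors gives
$$\Gamma(\tau)\le\tfrac12\log\det(\mathbf I+\mathbf G/\tau^2)\le\Gamma(\tau)+\tfrac T2\log2. \tag{2}$$
Hence $\Gamma$ is a version of the information gain (Srinivas et al., 2010) that ignores repeated visits.

As in Hegde and Cockayne (2025), we initialise the solver at a posterior mean over hyperparameter space. The particular kernel $g$ is what makes this optimal. Fix $\delta\in(0,1)$, put $\tau=\epsilon^{1+\delta/2}$, and start with an empty set $S$ of stored steps. Step $t$ proceeds as follows.

1. With $g_t=(g(\theta_i,\theta_t))_{i\in S}$, compute $c=(\mathbf G_S+\tau^2\mathbf I)^{-1}g_t$ and $\sigma_t^2=g(\theta_t,\theta_t)-g_t^{\mathsf T}c$.
2. Predict $v_{j,t}$ by $\sum_{i\in S}c_iu_{j,i}$. If $\sigma_t\le\epsilon^{1+\delta/4}$, return the predictions.
3. Otherwise, run $\lceil(1+\delta/8)\log(\sigma_t/\tau)/\log(1/\rho)\rceil$ iterations of CG from each prediction, return the results, and add $t$ to $S$.

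**Theorem 1.** *Let $\delta\in(0,1)$ and $\epsilon\le\epsilon_0(\delta,\Theta,R)$. For every admissible family, all right-hand sides and every trajectory, revealed one step at a time, this solver succeeds with at most*
$$\frac{s\,\Gamma(\epsilon^{1+\delta})}{\log(1/\rho)}$$
*products. It stores $O(\log^d(1/\epsilon))$ vectors per right-hand side.*

No matrix-vector solver can do better in the worst case.

**Theorem 2.** *Fix any trajectory. Consider a randomised solver that knows the trajectory in advance and makes at most $N$ products.*

*(a) Let $\kappa\ge10R$ and $\epsilon>0$. If the solver succeeds with probability at least $1/2$ for every $n$, every admissible family and all right-hand sides, then*
$$N\ge\frac{s\,\Gamma(4R\epsilon)}{\log(1/\rho)}.$$

*(b) Let $\delta\in(0,1)$ and $\epsilon\le\epsilon_1(\delta,\Theta,R,\kappa,s)$. Let the right-hand sides be independent standard Gaussian or Rademacher probes. If the solver succeeds with probability at least $1/2$ for every $n$ and every admissible family, then*
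$$N\ge\frac{s\,\Gamma(\epsilon^{1-\delta})}{\log(1/\rho)}.$$

*Both parts remain true if one product returns $\mathbf H_\theta q$ for all $\theta$ at once.*

The proofs are in Appendix A. For the upper bound, the Weyl functional calculus shows that non-commuting families are no harder to predict than scalar ones, up to logarithmic factors in the error. For the lower bound, we couple a block of scalar systems to a Wishart matrix, so that each new direction of the solution must be paid for separately.

## 4 Examples

Let $Q$ be the smallest budget with which a solver can succeed on a given trajectory, in the sense of either part of Theorem 2. The results below hold for both meanings. All limits take $\epsilon\to0$ with $\Theta,R,\kappa,s$ fixed. They therefore also hold for the relative residual criterion of Lin et al. (2024a), which differs from ours by a factor of at most $\sqrt\kappa$.

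We begin with short trajectories, where warm starts are most natural.

**Corollary 3.** *Fix distinct $\vartheta_1,\dots,\vartheta_T\in\Theta$ and $\alpha\in(0,1)$, and let $\theta_t=\epsilon^\alpha\vartheta_t$. Define $h_k$ so that $h_0+\dots+h_k$ is the dimension of the space of polynomials of degree at most $k$, restricted to $\{\vartheta_t\}$. Then*
$$Q\sim\frac{s\log(1/\epsilon)}{\log(1/\rho)}\sum_{k\ge0}h_k(1-k\alpha)_+ .$$

The previous solution has relative error $O(\epsilon^\alpha)$, which gives the second row of Table 1. Since $h_0=1$ and $\sum_kh_k=T$, that guarantee is optimal exactly when $h_1=T-1$, that is, when the points are affinely independent. Along a line, the optimal coefficient is at most $1+1/(2\alpha)$, whatever $T$ is.

*Table 1: Leading-order cost in the setting of Corollary 3, in units of $s\log(1/\epsilon)/\log(1/\rho)$.*

| Solver | Affinely independent points | Collinear points |
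|---|---|---|
| CG from zero (guarantee) | $T$ | $T$ |
| CG from the previous solution (guarantee) | $1+(T-1)(1-\alpha)$ | $1+(T-1)(1-\alpha)$ |
| Optimal | $1+(T-1)(1-\alpha)$ | $\sum_{k<T}(1-k\alpha)_+$ |

Next, we take the supremum over trajectories of any length.

**Corollary 4.** *(a) For all sufficiently small $\epsilon$, up to factors depending only on $\Theta$ and $R$,*
$$\sup Q\asymp s\sqrt\kappa\,\log^{d+1}(1/\epsilon).$$

*(b) Let $\Theta=[-1,1]$ and $\nu=(R-1)/(R+1)$. Let $K$ be the complete elliptic integral of the first kind, as a function of the modulus. Then*
$$\sup Q\sim\frac{s\log^2(1/\epsilon)}{2\mu\log(1/\rho)},\qquad \mu=\frac\pi2\,\frac{K(\sqrt{1-\nu^2})}{K(\nu)}.$$

The upper bound in (a) is the order suggested by known estimates of Kolmogorov widths (Ohlberger and Rave, 2015). The contribution here is the matching lower bound, together with the constant in (b).

If only the noise varies, all systems share their Krylov subspaces, and the whole trajectory costs as much as one solve (Jegerlehner, 1996). Corollary 4 rules out any such method for a general mixture of two kernels. For $R=\kappa$, the coefficient of $s\log^2(1/\epsilon)$ in (b) is asymptotic to $\sqrt\kappa\log\kappa/(2\pi^2)$ as $\kappa$ grows.

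## 5 Conclusion

For affine hyperparameters and small tolerances, an information gain determines how much solver work can be shared along a trajectory. A good initialisation followed by plain CG attains the limit, so recycling and block methods cannot reduce the worst-case number of products any further.

The lower bounds concern solving the systems of a prescribed trajectory to tolerance. They do not restrict solvers that read matrix entries, such as alternating projections, or optimisers that avoid accurate solves. Whether a specific family, such as Matérn kernels with varying length scales, is equally hard remains open.

## Appendix A. Mathematical Derivations

We write $\ell=\log(1/\epsilon)$. The constant $C$ may change between occurrences and, unless stated otherwise, depends only on $\Theta$ and $R$. Unmarked norms are Euclidean or spectral. For $c\in\mathbb R^T$, put $f_c=\sum_tc_t\phi_{\theta_t}$. Then $\|c\|_{\mathbf G}$ is the $L^2$ norm of $f_c$ under the uniform distribution on $\mathcal A$.

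### A.1 Reduction to Scalar Systems

Call a tuple $B=(B_1,\dots,B_d)$ of real symmetric matrices *feasible* if $(x^{\mathsf T}B_ix)_{i\le d}\in\mathcal A$ for every unit vector $x$. If an affine positive-definite family satisfies the second condition in (1), then
$$\mathbf H_0^{-1/2}\mathbf H_\theta\mathbf H_0^{-1/2}=\mathbf I+\theta\cdot B,\qquad \theta\cdot B=\textstyle\sum_i\theta_iB_i,$$
with $B$ feasible. We define $f_c(B)=\sum_tc_t(\mathbf I+\theta_t\cdot B)^{-1}$.

**Lemma 5.** *Let $\tau\le1/e$ and $\Lambda=C\log^{3d+2}(1/\tau)$. For feasible tuples $B,\tilde B$ of any common size,*
$$\|f_c(B)\|\le\Lambda(\|c\|_{\mathbf G}+\tau\|c\|_1),$$
$$\|f_c(B)-f_c(\tilde B)\|\le\Lambda\max_i\|B_i-\tilde B_i\|\,(\|c\|_{\mathbf G}+\tau\|c\|_1)+2\tau\|c\|_1 .$$

*Proof.* For some $1\le k\le C\log(1/\tau)$, the polynomial $\pi(x)=R^{-1}\sum_{i=0}^k(1-x/R)^i$ is within $\tau$ of $1/x$ on $[1/R,R]$. Put
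$$P(a)=\sum_tc_t\pi(1+a^{\mathsf T}\theta_t),\qquad P(B)=\sum_tc_t\pi(\mathbf I+\theta_t\cdot B).$$
Then $\|f_c(B)-P(B)\|\le\tau\|c\|_1$ for every feasible $B$, including the scalar tuples $a\in\mathcal A$.

Let $M=\max_{\mathcal A}|P|$. Markov's inequality for convex bodies (Wilhelmsen, 1974) gives $\max_{\mathcal A}\|\nabla P\|\le Ck^2M$. Hence $|P|\ge M/2$ on a copy of $\mathcal A$ shrunk by the factor $1/(Ck^2)$ towards a maximiser, and
$$M\le Ck^d\|P\|_{L^2}\le Ck^d(\|c\|_{\mathbf G}+\tau\|c\|_1).$$

By iterating Markov's inequality in a Taylor expansion, the derivatives of $P$ of order $i\le d+1$ are at most $Ck^{2i}M$ within distance $k^{-2}$ of $\mathcal A$. Choose a smooth cutoff $\chi$ supported in this region and equal to one near $\mathcal A$, with derivatives of order $i\le d+1$ at most $Ck^{2i}$. Write $(\chi P)(a)=\int\psi(\xi)e^{-\mathrm ia^{\mathsf T}\xi}d\xi$. By Cauchy–Schwarz and Plancherel,
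$$\int(1+\|\xi\|)|\psi(\xi)|\,d\xi\le C\|\chi P\|_{H^{d+1}(\mathbb R^d)}\le Ck^{2d+2}M .$$

We now use the Weyl calculus (Taylor, 1968; Anderson, 1969). For unit vectors $x,x'$, the function $\Phi(\xi)=x^{\mathsf T}e^{-\mathrm i\xi\cdot B}x'$ is entire on $\mathbb C^d$, and
$$|\Phi(\xi)|\le\exp\lambda_{\max}(\operatorname{Im}\xi\cdot B)\le\exp\max_{a\in\mathcal A}a^{\mathsf T}\operatorname{Im}\xi .$$
By the Paley–Wiener–Schwartz theorem (Hörmander, 1983, Theorem 7.3.1), this bound implies that $\Phi(\xi)=\langle w,e^{-\mathrm ia^{\mathsf T}\xi}\rangle$ for a distribution $w$ supported in $\mathcal A$. Comparing Taylor coefficients along the line through $\theta$ gives $\langle w,(a^{\mathsf T}\theta)^i\rangle=x^{\mathsf T}(\theta\cdot B)^ix'$. Thus $x^{\mathsf T}P(B)x'=\langle w,P\rangle=\langle w,\chi P\rangle$, which means that
$$P(B)=\int\psi(\xi)e^{-\mathrm i\xi\cdot B}d\xi .$$
For real $\xi$, the exponential is unitary and $\|e^{-\mathrm i\xi\cdot B}-e^{-\mathrm i\xi\cdot\tilde B}\|\le\|\xi\cdot(B-\tilde B)\|$. Both claims follow. ∎

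**Lemma 6.** *Let $\tau'\le\tau\le1/e$ and let $S$ attain $\Gamma(\tau)$. Then:*

1. *$\Gamma(\tau)$ and $|S|$ are at most $C\log^{d+1}(1/\tau)$.*
2. *$\Gamma(\tau)\le|S|\log(R/\tau)$ and $\Gamma(\tau')\ge\Gamma(\tau)\log(R/\tau')/\log(R/\tau)$.*
3. *$\tau\|c\|_1\le|S|\,\|c\|_{\mathbf G}$ for every $c$ supported on $S$.*

*Proof.* The first claim in part 2 is Hadamard's inequality. The second follows from it and from $\Gamma(\tau')\ge\Gamma(\tau)+|S|\log(\tau/\tau')$.

For part 1, each $\phi_\theta$ is within $\tau/2$ of a fixed space of polynomials of dimension $D\le C\log^d(1/\tau)$. If $|S|\le2D$, part 2 gives $\Gamma(\tau)\le2D\log(R/\tau)$. Otherwise, put $x=|S|/D>2$. The $D$ largest eigenvalues of $\mathbf G_S$ sum to at most $|S|R^2$, and the others sum to at most $|S|\tau^2/4$. Applying the arithmetic–geometric mean inequality to each group gives
$$\det(\mathbf G_S/\tau^2)\le(x2^{1-x}R^2/\tau^2)^D\le(R/\tau)^{2D}.$$
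This bounds $\Gamma$. The bound on $|S|$ follows because $|S|\le\Gamma(\tau/e)$.

For part 3, removing $t$ from $S$ cannot increase $\det(\mathbf G_S/\tau^2)$. So $\phi_{\theta_t}$ is at distance at least $\tau$ from the span of the other features in $S$, and $\|c\|_{\mathbf G}\ge\tau|c_t|$. Summing over $t\in S$ gives the claim. ∎

### A.2 Proof of Theorem 1

All $o(\cdot)$ terms refer to $\epsilon\to0$, at rates depending only on $\delta,\Theta,R$. Let $S$ be the final set of stored steps. Successive Schur complements and (2), applied to $S$, give
$$\sum_{t\in S}\log\frac{\sigma_t}\tau\le\frac12\sum_{t\in S}\log\Big(1+\frac{\sigma_t^2}{\tau^2}\Big)=\frac12\log\det(\mathbf I+\mathbf G_S/\tau^2)\le\Gamma(\tau)+\frac{|S|}2\log2 .$$
Each term on the left exceeds $\delta\ell/4$. Therefore
$$|S|\le\frac{8\,\Gamma(\tau)}{\delta\ell}\le\frac{C\ell^d}\delta,\qquad\sum_{t\in S}\log\frac{\sigma_t}\tau\le(1+o(1))\Gamma(\tau). \tag{3}$$

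*Accuracy.* Fix a non-zero right-hand side $b$, scale it so that $\|\mathbf H_0^{-1/2}b\|=1$, and drop the index $j$. By (1), the relative error of an output is at most $R\|u_t-v_t\|_0$. We show by induction that every stored output satisfies $\|u_t-v_t\|_0\le\tau$.

The weights at step $t$ satisfy the ridge regression identity
$$\sigma_t^2=\Big\|\phi_{\theta_t}-\sum_ic_i\phi_{\theta_i}\Big\|_{L^2}^2+\tau^2\|c\|^2 .$$
In particular, $\tau\|c\|_1\le\sqrt{|S|}\,\sigma_t$. Since $\mathbf H_0^{1/2}v_t=(\mathbf I+\theta_t\cdot B)^{-1}\mathbf H_0^{-1/2}b$, Lemma 5 and the induction hypothesis give, for small $\epsilon$,
$$\Big\|v_t-\sum_ic_iu_i\Big\|_0\le\Lambda(\sigma_t+\tau+\tau\|c\|_1)+\tau\|c\|_1\le\ell^C\max(\sigma_t,\tau).$$
If the prediction is returned, its relative error is at most $R\ell^C\epsilon^{1+\delta/4}\le\epsilon$. Otherwise, CG yields
$$\|u_t-v_t\|_0\le2R(\tau/\sigma_t)^{1+\delta/8}\ell^C\sigma_t\le2R\ell^C\epsilon^{\delta^2/32}\tau\le\tau .$$
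This completes the induction, and the relative error of a stored output is at most $R\tau\le\epsilon$.

*Cost.* Since $\kappa\ge R$, we have $\log(1/\rho)\le C$. By (3), the number $N$ of products satisfies
$$\frac{N\log(1/\rho)}s\le\Big(1+\frac\delta8\Big)\sum_{t\in S}\log\frac{\sigma_t}\tau+C|S|\le\Big(1+\frac\delta4\Big)\Gamma(\tau).$$
Because $(1+\delta)/(1+\delta/2)>1+\delta/4$, Lemma 6 bounds the right-hand side by $\Gamma(\epsilon^{1+\delta})$ for small $\epsilon$. The storage bound is in (3). ∎

### A.3 Proof of Theorem 2

In this subsection, $n$ is the size of one block of the hard matrix. Fix $\lambda\in(0,\rho)$ and set
$$\omega=(1-\rho)^{-2},\qquad\beta_0^2=\omega(1-\lambda^2),\qquad p=\lceil n/\lambda^2\rceil,\qquad\mathbf W=\tfrac\omega p\mathbf Y\mathbf Y^{\mathsf T},$$
where $\mathbf Y\in\mathbb R^{n\times p}$ has independent standard Gaussian entries. As $n\to\infty$, the spectral distribution of $\mathbf W/\omega$ tends to the Marchenko–Pastur law on $[(1-\lambda)^2,(1+\lambda)^2]$, and the extreme eigenvalues tend to the endpoints (Bai and Silverstein, 2010). Since $\omega(1+\rho)^2=\kappa$, the spectrum of $\mathbf W$ lies in a fixed compact subset of $(1,\kappa)$ with probability tending to one.

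We first show that each product shrinks a volume of residuals by a factor no smaller than about $\lambda$. The use of Wishart Schur complements against adaptive queries is due to Braverman et al. (2020).

**Lemma 7.** *Fix a subspace $\mathcal E\subset\mathbb R^n$. Suppose a deterministic algorithm makes $N$ products with $\mathbf W$, and then outputs $y_1,\dots,y_r\in\mathbb R^n$ and a matrix $\mathbf F$ with columns $F_1,\dots,F_r\in\mathcal E$. If $N,r,\dim\mathcal E\le n^{1/10}$, then with probability $1-o(1)$,*
$$\prod_{i=1}^r\|y_i-\mathbf W^{-1}F_i\|_{\mathbf W}\ge(1-o(1))\,\lambda^{N+r}\beta_0^{-r}\det(\mathbf F^{\mathsf T}\mathbf F)^{1/2}.$$
*The $o(1)$ terms, as $n\to\infty$, are uniform over algorithms and subspaces.*

*Proof.* We may assume that the queries are orthonormal. Let $\mathcal V_k$ be the orthogonal complement of the first $k$ queries. Put $\mathbf W_0=\mathbf W$. If $q$ is query $k+1$, define $h\in\mathcal V_{k+1}$ and $\mathbf W_{k+1}$ by
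$$q+h=\frac{\mathbf W_kq}{q^{\mathsf T}\mathbf W_kq},\qquad\mathbf W_{k+1}=\mathbf W_k-\frac{\mathbf W_kqq^{\mathsf T}\mathbf W_k}{q^{\mathsf T}\mathbf W_kq}.$$
The matrices $\mathbf L_k=\mathbf W_k\mathbf W^{-1}$ then satisfy $\mathbf L_0=\mathbf I$ and $\mathbf L_{k+1}=(\mathbf I-(q+h)q^{\mathsf T})\mathbf L_k$.

The Schur complement of a diagonal entry of a standard Wishart matrix is standard Wishart, with one fewer degree of freedom, and is independent of that entry's column (Muirhead, 1982, Theorem 3.2.10). By induction, given the first $k$ answers:

- $\mathbf W-\mathbf W_k$ and $\mathbf L_k$ are determined;
- $(p/\omega)\mathbf W_k$ vanishes on $\mathcal V_k^\perp$ and is standard Wishart on $\mathcal V_k$, with $p-k$ degrees of freedom;
- $h$ is a standard Gaussian vector in $\mathcal V_{k+1}$ divided by an independent $\chi_{p-k}$ variable.

Let $\xi=n^{-2/5}$. By chi-squared tail bounds, the following holds for all $k<N$ with probability $1-o(1)$. First, $\|h\|^2=\lambda^2(1+O(\xi))<1$. Second, the cosine of the angle between $h$ and the subspace $(\mathbf I-qq^{\mathsf T})\mathbf L_k\mathcal E$, which is determined before $h$ is drawn, is at most $\xi$.

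On this event, for every $f\in\mathcal E$ and with $x=\mathbf L_kf$,
$$\|\mathbf L_{k+1}f\|^2=\|(\mathbf I-qq^{\mathsf T})x-h\,q^{\mathsf T}x\|^2\ge(1-\xi)\big(\|x\|^2-(1-\|h\|^2)(q^{\mathsf T}x)^2\big).$$
The compression of $\mathbf I-(1-\|h\|^2)qq^{\mathsf T}$ to any subspace has determinant at least $\|h\|^2$. So each query multiplies the Gram determinant of $\mathbf L_k\mathbf F$ by at least $(1-\xi)^r\|h\|^2$, simultaneously for all $\mathbf F$ with columns in $\mathcal E$. Since $Nr\xi\to0$, Hadamard's inequality gives
$$\prod_i\|\mathbf L_NF_i\|\ge(1-o(1))\lambda^N\det(\mathbf F^{\mathsf T}\mathbf F)^{1/2}. \tag{4}$$

Now condition on all $N$ answers. Let $e=\mathbf L_NF_i$, and let $y$ be the projection of $y_i$ onto $\mathcal V_N$. As $\mathbf W\succeq\mathbf W_N$,
$$\|y_i-\mathbf W^{-1}F_i\|_{\mathbf W}^2\ge y^{\mathsf T}\mathbf W_Ny-2y^{\mathsf T}e+e^{\mathsf T}\mathbf W_N^+e .$$
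The first term is distributed as $\omega\|y\|^2\chi^2_{p-N}/p$, and the last as $p\|e\|^2/(\omega\chi^2_{p-n+1})$ (Muirhead, 1982, Theorem 3.2.12). With probability $1-o(1)$, for all $i$, they are within factors $1+O(\xi)$ of $\omega\|y\|^2$ and $\|e\|^2/\beta_0^2$. Minimising over $y$ leaves at least
$$(1-O(\xi))(\beta_0^{-2}-\omega^{-1})\|e\|^2=(1-O(\xi))\lambda^2\beta_0^{-2}\|e\|^2.$$
Combining this with (4) proves the lemma. ∎

Both hard families have the form
$$\mathbf H_\theta=\begin{pmatrix}\mathbf A_\theta&\beta\mathbf E^{\mathsf T}\\ \beta\mathbf E&\mathbf W\end{pmatrix},\qquad\mathbf\Sigma_\theta=\mathbf A_\theta-\beta^2\mathbf E^{\mathsf T}\mathbf W^{-1}\mathbf E .$$
Here $\mathbf A_\theta$ is diagonal, affine in $\theta$ and independent of $\mathbf W$, and $\mathbf E$ consists of the first columns of the identity. One product with $\mathbf W$ gives $\mathbf H_\theta q$ for all $\theta$. After conditioning on everything except $\mathbf W$, any solver is therefore an algorithm as in Lemma 7. On inadmissible draws, we stop it after $N$ products.

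Superscripts denote the two blocks. Block elimination gives
$$\|x\|_\theta^2=\|x^{(1)}\|_{\mathbf\Sigma_\theta}^2+\|x^{(2)}+\beta\mathbf W^{-1}\mathbf Ex^{(1)}\|_{\mathbf W}^2 .$$
Thus $\mathbf H_\theta$ inherits the second condition in (1) from $\mathbf\Sigma_\theta$. Moreover, $v=\mathbf H_\theta^{-1}b$ satisfies
$$v^{(1)}=\mathbf\Sigma_\theta^{-1}\big(b^{(1)}-\beta\mathbf E^{\mathsf T}\mathbf W^{-1}b^{(2)}\big), \tag{5}$$
$$\|u-v\|_\theta^2=\|u^{(1)}-v^{(1)}\|_{\mathbf\Sigma_\theta}^2+\big\|u^{(2)}-\mathbf W^{-1}(b^{(2)}-\beta\mathbf Eu^{(1)})\big\|_{\mathbf W}^2 . \tag{6}$$
Finally, for $a\in(1-\iota)\mathcal A$, the definition of $\mathcal A$ and the bound $\min_\Theta(1+a^{\mathsf T}\theta)\le1$ give
$$\frac{\max_\Theta(1+a^{\mathsf T}\theta)}{\min_\Theta(1+a^{\mathsf T}\theta)}\le R-(R-1)\iota . \tag{7}$$

**Proof of part (a).** Let $S$ attain $\Gamma(4R\epsilon)$. We may assume that it is non-empty. Put $r=s|S|$ and $\phi(a)=(\phi_{\theta_t}(a))_{t\in S}$. Since $\kappa>10$, we can take $\lambda\in(1/2,\rho)$. Limits are in probability as $n\to\infty$, with everything else fixed.

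*Construction.* The mean of a bounded random vector lies in the convex hull of any set that contains the vector almost surely. Hence
$$\mathbf G_S=\sum_k\pi_k\phi(a_k)\phi(a_k)^{\mathsf T}$$
for finitely many interior points $a_k$ of $\mathcal A$ and probabilities $\pi_k$. Put $w_k=3/\min_\Theta(1+a_k^{\mathsf T}\theta)$, and let $\mathbf D_\theta$ consist of $s$ copies of $\operatorname{diag}(w_k(1+a_k^{\mathsf T}\theta))$. By (7), its entries lie in a compact subset of $[3,3R)$.

Take $\mathbf A_\theta=\mathbf D_\theta+\mathbf I$ and $\beta=\beta_0$. Let $b_j$ equal $(w_k\sqrt{\pi_k})_k$ on copy $j$ and zero elsewhere. The vectors $x_{j,t}=\mathbf D_{\theta_t}^{-1}b_j^{(1)}$, for $j\le s$ and $t\in S$, have Gram matrix $\mathbf I_s\otimes\mathbf G_S$.

*Admissibility.* A Marchenko–Pastur variable $X$ satisfies
$$\mathbb E\frac1X=\frac1{1-\lambda^2},\qquad\mathbb E\frac1{X-(1-\lambda)^2}=\frac1{\lambda(1-\lambda)},\qquad\mathbb E\frac1{(1+\lambda)^2-X}=\frac1{\lambda(1+\lambda)} .$$
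By rotation invariance, $\beta_0^2\mathbf E^{\mathsf T}\mathbf W^{-1}\mathbf E\to\mathbf I$. Likewise, $\beta_0^2\mathbf E^{\mathsf T}(\mathbf W-\mathbf I)^{-1}\mathbf E$ and $\beta_0^2\mathbf E^{\mathsf T}(\kappa\mathbf I-\mathbf W)^{-1}\mathbf E$ tend to multiples of $\mathbf I$. These multiples are at most $(1+\lambda)/\lambda<3$ and $(1-\lambda)/\lambda<1$, respectively.

We also have $\mathbf A_\theta-\mathbf I\succeq3\mathbf I$ and $\kappa\mathbf I-\mathbf A_\theta\succeq\mathbf I$. Taking Schur complements therefore gives $\mathbf I\preceq\mathbf H_\theta\preceq\kappa\mathbf I$ with probability $1-o(1)$. The second condition in (1) follows from $\mathbf\Sigma_\theta=\mathbf D_\theta+o(1)$.

*Counting products.* We have
$$\|v_{j,t}\|_{\theta_t}^2\to\sum_k\pi_kw_k\phi_{\theta_t}(a_k)\le3R^2,\qquad v_{j,t}^{(1)}\to x_{j,t}.$$
Take $F_{j,t}=-\beta_0\mathbf Ex_{j,t}$, and call the two terms in (6) $e_1^2$ and $e_2^2$. If the solver succeeds, then
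$$\|u_{j,t}^{(2)}-\mathbf W^{-1}F_{j,t}\|_{\mathbf W}\le e_2+\frac{e_1}{\sqrt3}+o(1)\le\sqrt{\tfrac43(e_1^2+e_2^2)}+o(1)\le2R\epsilon+o(1).$$
This happens with probability at least $1/2-o(1)$. Lemma 7 therefore forces $(2R\epsilon)^r\ge\lambda^{N+r}(\det\mathbf G_S)^{s/2}$. Since $\lambda>1/2$, we obtain $N\log(1/\lambda)\ge s\Gamma(4R\epsilon)$. Letting $\lambda\uparrow\rho$ finishes the proof. ∎

**Proof of part (b).** Constants may now also depend on $\delta,\kappa,s$. Limits take $\epsilon\to0$, uniformly over trajectories, and estimates of random quantities hold with probability $1-o(1)$.

Suppose that $N<s\Gamma(\epsilon^{1-\delta})/\log(1/\rho)$. Let $S$ attain $\Gamma(\epsilon^{1-\delta})$, and define $r$ and $\phi$ as above. By Lemma 6, $N,r\le\ell^C$. Set
$$m=\lceil e^{\sqrt\ell}\rceil,\qquad n=m^{11},\qquad\beta=m^{-3},\qquad\lambda=\rho^{1+\delta/2}.$$
Note that $m$ outgrows every power of $\ell$, while $m=\epsilon^{-o(1)}$.

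*Construction and admissibility.* Draw $a_1,\dots,a_m$ independently and uniformly from $\mathcal A$. With probability at least $1-d/m$, they all lie in $(1-m^{-2})\mathcal A$. With $\nu=(R-1)/(R+1)$, put
$$w_k=\frac{1+\nu m^{-2}}{\min_\Theta(1+a_k^{\mathsf T}\theta)},\qquad\mathbf A_\theta=\operatorname{diag}\big(w_k(1+a_k^{\mathsf T}\theta)\big).$$
By (7), the entries of $\mathbf A_\theta$ lie in $[1+\nu m^{-2},R-\nu m^{-2}]$. In particular, $w_k\le R$. Since $\beta=o(m^{-2})$, we get $\mathbf I\preceq\mathbf H_\theta\preceq\kappa\mathbf I$ and $\mathbf I\preceq\mathbf\Sigma_\theta\preceq R\mathbf I$, so the family is admissible. It is independent of the probes $b_j$.

*The uncoupled solutions have large volume.* For $c$ supported on $S$, Lemma 6 gives
$$\epsilon\|c\|_1\le\epsilon^\delta|S|\,\|c\|_{\mathbf G}\le m^{-12}\|c\|_{\mathbf G}. \tag{8}$$
Lemma 5 for scalar tuples, with $\tau=\epsilon$, then gives $\|\mathbf G_S^{-1/2}\phi(a)\|\le\ell^C$ on $\mathcal A$.

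Let $\mathbf X$ have columns $\mathbf A_{\theta_t}^{-1}b_j^{(1)}$, for $j\le s$ and $t\in S$. Its row $k$ is $w_k^{-1}z_k\otimes\phi(a_k)$, where $z_k\in\mathbb R^s$ collects coordinate $k$ of the probes. The vectors $z_k\otimes\mathbf G_S^{-1/2}\phi(a_k)$ are independent and have second moment $\mathbf I$. Their norms have fourth moments at most $\ell^C$. So their empirical second moment differs from $\mathbf I$ by at most $\ell^C/m$ in expected squared Frobenius norm, and
$$\mathbf X^{\mathsf T}\mathbf X\succeq\frac m{2R^2}\,\mathbf I_s\otimes\mathbf G_S . \tag{9}$$

*Successful outputs have large volume.* The feasible tuples obtained by normalising $\mathbf A_\theta$ and $\mathbf\Sigma_\theta$ differ by $O(\beta^2)$, as do $\mathbf A_0^{-1/2}$ and $\mathbf\Sigma_0^{-1/2}$. By Lemma 5 and (8),
$$\Big\|\sum_tc_t\mathbf\Sigma_{\theta_t}^{-1}\Big\|\le\ell^C\|c\|_{\mathbf G},\qquad\Big\|\sum_tc_t(\mathbf\Sigma_{\theta_t}^{-1}-\mathbf A_{\theta_t}^{-1})\Big\|\le\ell^Cm^{-6}\|c\|_{\mathbf G}.$$
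The probes satisfy $\|b_j^{(1)}\|\le2\sqrt m$ and $\|b_j\|\le2\sqrt n$. Also $\|\beta\mathbf E^{\mathsf T}\mathbf W^{-1}b_j^{(2)}\|\le m^{-2}$, because its second moment given $\mathbf W\succeq\mathbf I$ is at most $\beta^2m$.

Assume from now on that the solver succeeds, which has probability at least $1/2-o(1)$. Then both terms in (6) are at most $(2\sqrt n\,\epsilon)^2$. Together with (5) and (8), these bounds give
$$\Big\|\sum_tc_t\big(u_{j,t}^{(1)}-\mathbf A_{\theta_t}^{-1}b_j^{(1)}\big)\Big\|\le\big(2\sqrt n\,m^{-12}+\ell^Cm^{-2}+2\ell^Cm^{-11/2}\big)\|c\|_{\mathbf G}=o(1)\|c\|_{\mathbf G}.$$
By (9), the matrix $\mathbf U$ with columns $u_{j,t}^{(1)}$ therefore satisfies $\mathbf U^{\mathsf T}\mathbf U\succeq2\,\mathbf I_s\otimes\mathbf G_S$.

*Counting products.* Let $\mathcal E$ be spanned by the columns of $\mathbf E$ and the vectors $b_j^{(2)}$. Take $F_{j,t}=b_j^{(2)}-\beta\mathbf Eu_{j,t}^{(1)}$, which can be computed from the outputs. The orthogonal projection $\Pi$ onto the span of the $b_j^{(2)}$ satisfies $\|\Pi\mathbf E\|^2=O(m/n)$, so
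$$\mathbf F^{\mathsf T}\mathbf F\succeq\mathbf F^{\mathsf T}(\mathbf I-\Pi)\mathbf F\succeq\tfrac12\beta^2\mathbf U^{\mathsf T}\mathbf U\succeq\beta^2\,\mathbf I_s\otimes\mathbf G_S .$$
Lemma 7 and (6) now give $(2\sqrt n\,\epsilon)^r\ge\frac12\lambda^{N+r}(\beta/\beta_0)^r(\det\mathbf G_S)^{s/2}$. Taking logarithms,
$$N\log(1/\lambda)\ge s\Gamma(\epsilon^{1-\delta})+r(\delta\ell-C\sqrt\ell)\ge(1+\delta/2)\,s\Gamma(\epsilon^{1-\delta}).$$
The last step uses $s\Gamma(\epsilon^{1-\delta})\le r\ell$, from Lemma 6. Since $\log(1/\lambda)=(1+\delta/2)\log(1/\rho)$, this contradicts the assumption on $N$. ∎

## Appendix B. Derivations for the Examples

By Theorems 1 and 2(b), for every $\delta\in(0,1)$ and all small $\epsilon$, uniformly over trajectories,
$$s\Gamma(\epsilon^{1-\delta})\le Q\log(1/\rho)\le s\Gamma(\epsilon^{1+\delta}).$$
It suffices to evaluate $\Gamma$ and let $\delta\to0$.

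**Proof of Corollary 3.** This is a flat-limit computation, as in Barthelmé and Usevich (2021). Put $\eta=\epsilon^\alpha$, and let $M_kc=(\sum_tc_t\vartheta_t^\gamma)_{|\gamma|=k}$ collect the moments of order $k$. On $\mathcal A$,
$$f_c(a)=\sum_{k<T}(-\eta)^k\sum_tc_t(a^{\mathsf T}\vartheta_t)^k+O(\eta^T\|c\|).$$
Polynomials of degree less than $T$ interpolate at $T$ distinct points, so $\sum_{k<T}\|M_kc\|^2\gtrsim\|c\|^2$. All norms on these polynomials are equivalent. Hence the remainder is negligible and
$$\|c\|_{\mathbf G}^2\asymp\sum_{k<T}\eta^{2k}\|M_kc\|^2 .$$
The space $V_k=\bigcap_{i<k}\ker M_i$ has codimension $h_0+\dots+h_{k-1}$. The quadratic form is $O(\eta^{2k}\|c\|^2)$ on $V_k$ and $\Omega(\eta^{2k}\|c\|^2)$ on $V_{k+1}^\perp$. By Courant–Fischer, $\mathbf G$ has $h_k$ eigenvalues of order $\eta^{2k}$. Then (2) gives
$$\Gamma(\epsilon^{1\pm\delta})=\ell\sum_kh_k(1\pm\delta-k\alpha)_++O(1).\qquad∎$$

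**Proof of Corollary 4(a).** Since $\kappa\ge R>1$, we have $1/\log(1/\rho)\asymp\sqrt\kappa$. The upper bound follows from Lemma 6.

For the lower bound, choose $b>0$ with $[0,b]^d\subset\Theta$, and let the trajectory visit the grid $(b/k)\{0,\dots,k\}^d$. Let $\|c\|_1=1$. The coefficient of $a^\gamma$ in the Taylor series of $f_c$ is a non-zero integer multiple of $\sum_tc_t\theta_t^\gamma$. The Lagrange polynomials of the grid have coefficients of total size at most $C^k$, because $i!(k-i)!\ge(k/2e)^k$. They recover each $c_t$ from the moments, so some Taylor coefficient of degree at most $dk$ has size at least $C^{-k}$.

Let $P$ be the Taylor polynomial of degree $M\ge dk$. On a cube $[-\zeta,\zeta]^d\subset\mathcal A$ with $\zeta\le1$ and $db\zeta\le1/2$, we have $|f_c-P|\le(db\zeta)^M$. By expansion in Legendre polynomials, each coefficient of a polynomial of degree $M$ is at most $C_d^M$ times its root mean square on $[-1,1]^d$, where $C_d\ge1$ depends only on $d$. Applying this to $P(\zeta\,\cdot)$ gives
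$$C^{-k}\zeta^{dk}\le C_d^M\big(C\zeta^{-d/2}\|c\|_{\mathbf G}+(db\zeta)^M\big).$$
Fix $\zeta$ with $C_ddb\zeta\le1/2$, and take $M$ to be a large enough constant multiple of $k$. Then $\|c\|_{\mathbf G}\ge e^{-C_1k}$ for a constant $C_1$, so all eigenvalues of $\mathbf G$ are at least $e^{-2C_1k}$. With $k=\lfloor\log(1/\tau)/(2C_1)\rfloor$, we obtain
$$\Gamma(\tau)\ge\tfrac12(k+1)^d\log(1/\tau)\gtrsim\log^{d+1}(1/\tau).\qquad∎$$

**Proof of Corollary 4(b).** Here $\mathcal A=[-\nu,\nu]$. For $k$ points, put $\Delta(a,\theta)=\det[1/(1+a_i\theta_j)]_{i,j\le k}$. Andréief's identity gives $\det\mathbf G=\mathbb E[\Delta(a,\theta)^2]/k!$, with independent uniform $a_i$.

As a function of one $a_i$, the determinant $\Delta$ is a polynomial of degree less than $k$, divided by $\prod_j(1+a_i\theta_j)$. On a subinterval of $\mathcal A$ of length $\nu/k$, this denominator varies by at most a constant factor. On any interval, the maximum of such a polynomial is at most $k$ times its root mean square. Hence $\max_{a_i}\Delta^2\le Ck^3\,\mathbb E_{a_i}\Delta^2$. Applying this to each variable in turn gives
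$$\max_\theta\tfrac12\log\det\mathbf G=\max_{a,\theta}\log|\Delta(a,\theta)|+O(k\log(2k)).$$
With $y_i=-1/a_i$, Cauchy's determinant formula reads
$$|\Delta(a,\theta)|=e^{O(k)}\prod_{i<j}\frac{|\theta_i-\theta_j|\,|y_i-y_j|}{|\theta_i-y_j|\,|\theta_j-y_i|}.$$

We use the following theorem of Bagby (1967). Suppose that the $\theta_i$ and the $y_i$ range over two disjoint continua on the Riemann sphere, whose complement is conformally equivalent to $\{1<|z|<e^\mu\}$. Then the maximum of this product of cross-ratios is $\exp(-(1+o(1))\mu k^2/2)$.

Our continua are $[-1,1]$ and $\{y\in\mathbb R:|y|\ge1/\nu\}\cup\{\infty\}$. The Jacobi function $\operatorname{sn}(\cdot\,;\nu)$ maps a cylinder of circumference $4K(\nu)$ and height $K(\sqrt{1-\nu^2})$ conformally onto their complement. This gives the stated value of $\mu$. Consequently, as $\tau\to0$,
$$\sup\Gamma(\tau)=\max_k\Big(k\log\frac1\tau-(1+o_k(1))\frac{\mu k^2}2\Big)\sim\frac{\log^2(1/\tau)}{2\mu}.\qquad∎$$
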